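\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Private Distributed Learning on Every Network: Optimal Accuracy Is NP-Hard to Approach, but Easy with a Margin on Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that train a convex model under differential privacy can improve on local perturbation by exchanging noise that cancels over the links of their network. The gain depends on the topology and on the number $q$ of agents that may collude. This paper asks whether an efficient algorithm can reach, on every network, the best accuracy that any protocol can reach on that network. The answer has two parts. With a margin on $q$ it is yes. We give a polynomial-time algorithm, private against any $q$ colluders, whose excess risk is within a constant factor of the minimax risk against $1.01q$ colluders, provided that the local datasets are not too small. The comparison is with all interactive protocols, however costly. Without a margin the answer is no. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time protocol of any form comes within a factor $n^{1/4-\beta}$ of the optimum on all networks of $n$ agents, for any $\beta>0$. This holds even if accuracy is demanded only on networks where the accuracy of a trusted curator is attainable, and a margin of $n^{0.99}$ still leaves a polynomial loss. Hard thresholds are rare: on every network, our algorithm is within $O(\sqrt{\log n})$ of the optimum for most values of $q$. We also determine, up to a constant, the worst-case loss of the best allocation of additive noise.
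\end{abstract}

\begin{IEEEkeywords}
Machine learning, distributed algorithms, differential privacy, collusion, minimax risk, and computational complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} several organizations train a model together, the messages they exchange can expose the records they hold. Differential privacy \cite{dmns} limits this exposure by adding noise, and the central question of the area is how little accuracy has to be given up. Huang et al.\ \cite{dpadmm} studied it for convex and possibly non-smooth losses. In their algorithm, DP-ADMM, each of $n$ agents perturbs its own messages. With $m$ records per agent in dimension $d$, the optimal excess risk when agents trust nobody is now known to be of order $\sqrt{dn}/(nm\epsilon)$, up to logarithms \cite{lr}. A trusted curator achieves $\sqrt{d}/(nm\epsilon)$ \cite{bst}.

Many deployments lie between these extremes. The agents form a network, neighbors can talk privately, and at most $q$ agents collude. Neighbors can then add noise that cancels in the sum. This recovers the curator's rate when the honest agents are numerous and stay connected \cite{gopa,decor}. On a general network they do not stay connected, and the curator's rate is the wrong benchmark. The right one is the best risk that any private protocol achieves on the given network. The closest earlier study of such a benchmark, in the related model of trust graphs \cite{gkmw}, leaves a polynomial gap between its upper and lower bounds.

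In this paper, we ask whether this benchmark can be met in polynomial time. Call a set of agents a \emph{$q$-pocket} if it has at most $q$ outside neighbors, so that a coalition can surround it. Let $\nu_q$ be the largest number of disjoint $q$-pockets. For any margin $s\ge0$, we give an efficient algorithm that is private against $q$ colluders and has excess risk
\begin{equation}\label{eq:headline}
O\bigg(\sqrt{1+\frac{q}{s+1}}\cdot\frac{\sqrt{d\,\nu_{q+s}}}{nm\epsilon}\bigg).
\end{equation}
The second factor is a lower bound for every protocol that resists $q+s$ colluders. We then prove that a polynomial dependence on $q/(s+1)$ is unavoidable for efficient protocols. Private distributed learning thus has a polynomial gap between what is possible and what is possible efficiently. The gap is already present for a one-dimensional linear loss, so it is caused by the network alone.

Our contributions are the following.
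\begin{enumerate}
\item We design a polynomial-time rule that decides which agents add noise and how much. With a margin proportional to $q$, the resulting algorithm is optimal up to a constant on every network, among all interactive protocols (Corollary~\ref{cor:opt}). It remains private if the colluders deviate from the protocol.

\item We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time protocol is always within a factor $(n/(s+1))^{1/4-\beta}$ of the optimum for $q+s$ colluders (Theorem~\ref{thm:hard}). The protocol is not assumed to use additive noise or any other particular mechanism.

\item We show that on every network, for most thresholds $q$, our algorithm is within $O(\sqrt{\log n})$ of the optimum for the same $q$ (Corollary~\ref{cor:most}).

\item We show that if the allocation of noise may be computed without a time limit, the worst-case value of the first factor in \eqref{eq:headline} becomes $\Theta((1+q/(s+1))^{1/4})$ (Theorem~\ref{thm:best}).
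\end{enumerate}
Two limitations should be stated at once. The optimality statements need $m\ge\sqrt{d/\nu_{q+s}}/\epsilon$. Also, the best exponent of $q/(s+1)$ for efficient protocols is located only between $1/4$ and $1/2$.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:priv} and~\ref{sec:conv} establish its privacy, convergence and optimality. Section~\ref{sec:hard} proves the hardness result. Section~\ref{sec:eval} evaluates the bounds on common topologies, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} concludes.

\section{Problem Statement}\label{sec:problem}

This section describes the learning task, the class of protocols, and the privacy requirement. Table~\ref{tab:not} collects the notation.

\begin{table}[t]
\caption{List of notations}\label{tab:not}
\centering
\begin{tabular}{|c|l|}\hline
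$G=(V,E)$ & Communication network, $|V|=n$\\\hline
$m$, $d$ & Records per agent, model dimension\\\hline
$c_1$, $c_w$ & Lipschitz constant, radius of the model set\\\hline
$q$, $s$, $\bar q$ & Collusion threshold, margin, $\bar q=q+s$\\\hline
$N(C)$ & Agents outside $C$ with a neighbor in $C$\\\hline
$N[C]$ & $C\cup N(C)$\\\hline
$\nu_q$ & Largest number of disjoint $q$-pockets\\\hline
$y_i$, $y(C)$ & Noise weight of agent $i$, $\sum_{i\in C}y_i$\\\hline
$\tau_q$ & Least total weight of a $q$-allocation\\\hline
$R^*_q$ & Optimal risk against $q$ colluders\\\hline
\end{tabular}
\end{table}

\subsection{Problem Setting}

The agents are the vertices of a connected, publicly known graph $G=(V,E)$. Agent $i$ holds records $z_{i,1},\dots,z_{i,m}$. The loss $\ell(w;z)$ is convex and $c_1$-Lipschitz in $w\in\R^d$, and need not be smooth. The task is
\begin{equation}
\min_{w\in\mathcal W}\ F(w)=\frac1{nm}\sum_{i\in V}\sum_{j=1}^m\ell(w;z_{i,j}),
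\end{equation}
where $\mathcal W=\{w:\|w\|\le c_w\}$. The \emph{risk} of a protocol with output $\hat w\in\mathcal W$ is the supremum over datasets of $\E F(\hat w)-\min_{\mathcal W}F$.

Our upper bounds hold for all such losses. Our lower bounds hold for the \emph{linear loss}
\begin{equation}\label{eq:lin}
\ell(w;z)=-c_1\ip wz/\sqrt d,\qquad z\in\{0\}\cup\{-1,1\}^d .
\end{equation}

\subsection{Distributed Protocols}

A protocol runs for finitely many rounds, and the agents have independent private random tapes. In each round an agent may send private messages to its neighbors. It may also \emph{publish} messages, which everyone sees. The output $\hat w$ is a function of the published messages. Messages may be arbitrary measurable functions of what the sender knows, and records may be reused without limit.

\subsection{Privacy Concern}

The \emph{view} of a coalition $A\subseteq V$ consists of the data and tapes of its members, the messages they receive, and all published messages. We measure leakage by the R\'enyi divergence $D_\alpha$, as the moments accountant used in \cite{dpadmm} does.

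\begin{definition}[Privacy Against Collusion]\label{def:priv}
A protocol is \emph{$(q,\epsilon)$-private} if the following holds for every coalition $A$ with $|A|\le q$ and every $i\notin A$. For any two datasets that differ in one record of agent $i$, the laws $P,P'$ of the view of $A$ satisfy
\begin{equation}
D_\alpha(P\|P')\le\alpha\epsilon^2/2\qquad\text{for all }\alpha>1.
\end{equation}
It is \emph{$(q,\epsilon,\delta)$-private} if instead $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$.
\end{definition}

By \cite{bs}, $(q,\epsilon,0)$-privacy implies $(q,\epsilon)$-privacy. The latter implies $(q,\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta)},\delta)$-privacy for every $\delta\in(0,1)$. As in \cite{dpadmm}, these guarantees hold against adversaries with unlimited computing power.

We write $R^*_q$ for the infimum of the risk, for the loss \eqref{eq:lin}, over all $(q,\epsilon)$-private protocols on $G$.

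\section{Distributed Learning with Allocated Noise}\label{sec:alg}

We first explain why equal noise at all agents is wasteful, and then present our algorithm.

\subsection{Cancelling Noise with Uniform Weights}

In the schemes of \cite{gopa,decor}, two neighbors share a large random mask, which one adds and the other subtracts. Each agent also adds noise of its own. A coalition $A$ then learns little beyond one noisy sum for each component $C$ of $G-A$. Such a component has $N(C)\subseteq A$, which motivates the next definition.

\begin{definition}[Pockets and Allocations]
A \emph{$q$-pocket} is a nonempty set $C\subseteq V$ with $|N(C)|\le q$. It is \emph{minimal} if no proper subset is a $q$-pocket. A \emph{$q$-allocation} is a vector $y\in\R_{\ge0}^V$ with $y(C)\ge1$ for every $q$-pocket $C$.
\end{definition}

The set $V$ is a pocket, so $1\le\nu_q\le\tau_q\le n$. A minimal pocket is connected, because each component $C'$ of a set $C$ has $N(C')\subseteq N(C)$.

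The noise that reaches the model has variance proportional to $y(V)$. If all weights are equal, a single agent of degree at most $q$ forces $y(V)=n$, and the masks bring no gain. The best weights solve a linear program, but that program has exponentially many implicitly defined constraints.

\subsection{Our Approach}

Algorithm~\ref{alg:alloc} avoids the linear program. It finds disjoint pockets for the larger threshold $\bar q=q+s$ and places noise mainly on their \emph{boundaries}. A pocket can be huge, but its boundary has at most $\bar q$ agents. Algorithm~\ref{alg:learn} then trains the model. Like DP-ADMM, it minimizes a first-order approximation of the loss plus a proximal term. It enforces consensus at every iteration, so the masks cancel exactly and no dual variables are needed.

\begin{algorithm}[t]
\caption{Noise Allocation}\label{alg:alloc}
\begin{algorithmic}[1]
\STATE Set $\bar q\gets q+s$ and $K\gets\emptyset$.
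\WHILE{$V\setminus K$ contains a $\bar q$-pocket of $G$}
\STATE Find a minimal $\bar q$-pocket $C\subseteq V\setminus K$ and pick $v\in C$.
\STATE $K\gets K\cup N(C)\cup\{v\}$.
\ENDWHILE
\STATE Set $y_i\gets1/(s+1)$ for $i\in K$, and $y_i\gets0$ for $i\notin K$.
\STATE Reset $y_i\gets1$ for every $i$ of degree at most $\bar q$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Private Learning with Allocation $y$}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Set $w^0\gets0$ and $\sigma^2\gets8tc_1^2/(m\epsilon)^2$.
\FOR{$k=1,\dots,t$}
\STATE For each edge $ij$ with $i<j$, agent $i$ draws $r_{ij}\sim\mathcal N(0,n\sigma^2I_d)$ and sends it to $j$. Put $r_{ji}=-r_{ij}$.
\STATE Each agent $i$ computes $g_i\gets\frac1m\sum_j\ell'(w^{k-1};z_{i,j})$, where $\ell'$ is a fixed choice of subgradient.
\STATE Each agent $i$ draws $\xi_i\sim\mathcal N(0,y_i\sigma^2I_d)$ and publishes $\tilde g_i\gets g_i+\xi_i+\sum_{j:\,ij\in E}r_{ij}$.
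\STATE $w^k\gets$ the projection of $w^{k-1}-\frac\eta n\sum_i\tilde g_i$ onto $\mathcal W$.
\ENDFOR
\STATE Output $\hat w=\frac1t\sum_{k=0}^{t-1}w^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alloc}
For all integers $q,s\ge0$, Algorithm~\ref{alg:alloc} can be run with $O(n^3)$ minimum-cut computations. It returns a $q$-allocation with
\begin{equation}
y(V)\le\Big(2+\frac q{s+1}\Big)\nu_{q+s}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Running time.} For $v\in U\subseteq V$, build a flow network with a left copy of $U$ and a right copy of $V$. Join the source to each left vertex with capacity $1$, except that the arc to $v$ has infinite capacity. Join each left $u$ to the right copies of $N[\{u\}]$ with infinite capacity, and each right vertex to the sink with capacity $1$. The minimum cut equals the minimum over $v\in C\subseteq U$ of
\[
|U\setminus C|+|N[C]|=|U|+|N(C)|.
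\]
So $n$ cuts decide whether $U$ contains a $\bar q$-pocket. To find a minimal one, scan $U$ and delete each vertex whose removal leaves a set that still contains a pocket. The main loop runs at most $n$ times.

\emph{Total weight.} Suppose that $C$ is found before $C'$. The set $C'$ is connected and avoids $N(C)$, so it lies inside $C$ or is disjoint from it. It also avoids the vertex picked in $C$, so the first case contradicts the minimality of $C$. The pockets found are therefore disjoint, and $|K|\le(\bar q+1)\nu_{\bar q}$. Each agent of degree at most $\bar q$ is a pocket by itself, so there are at most $\nu_{\bar q}$ of them. Hence $y(V)\le(1+\frac{\bar q+1}{s+1})\nu_{\bar q}$, which is the stated bound.

\emph{Feasibility.} Let $B$ be a $q$-pocket. If $|B\cap K|\ge s+1$, then $y(B)\ge1$. Otherwise $N(B\setminus K)\subseteq N(B)\cup(B\cap K)$ has at most $\bar q$ elements. The loop has ended, so $B\setminus K$ is empty and $|B|\le s$. Every member of $B$ then has degree at most $\bar q$, and so has weight $1$.
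\end{proof}

\section{Privacy Guarantee}\label{sec:priv}

We first show that the noise inside a connected pocket can absorb a change at any of its members. We then compose over the iterations.

\subsection{Sensitivity Inside a Pocket}

Fix a connected set $C$ and one coordinate. The noises $\xi_i$ for $i\in C$, together with the masks on edges inside $C$, contribute a vector $\sigma B\zeta\in\R^C$ to the messages of $C$. Here $\zeta$ is standard Gaussian. The matrix $B$ has a column $\sqrt{y_j}\,e_j$ for each $j\in C$, and a column $\sqrt n(e_j-e_{j'})$ for each edge $jj'$ inside $C$.

\begin{lemma}\label{lem:shift}
If $C$ is connected and $y(C)\ge1$, then for each $i\in C$ there is a vector $u$ with $Bu=e_i$ and $\|u\|^2\le2$.
\end{lemma}

\begin{proof}
Put $u_j=\sqrt{y_j}/y(C)$ for $j\in C$. These entries have total square $1/y(C)\le1$, and they produce the probability vector $\pi=(y_j/y(C))_{j\in C}$. Route the difference $e_i-\pi$ along a spanning tree of $C$. The flow on a tree edge is the $\pi$-mass on the side away from $i$, so it is at most $1$. The corresponding entries of $u$ have total square at most $(n-1)/n$.
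\end{proof}

\subsection{Total Privacy Leakage}

\begin{theorem}\label{thm:priv}
For any $q$-allocation $y$, Algorithm~\ref{alg:learn} is $(q,\epsilon)$-private. This remains true if the coalition chooses its masks and published messages arbitrarily.
\end{theorem}

\begin{proof}
Fix $A$ and $i\notin A$, and let $C$ be the component of $i$ in $G-A$. It is a $q$-pocket, so $y(C)\ge1$. Give the coalition all randomness except the noises $\xi_j$ for $j\in C$ and the masks inside $C$. The only remaining information is in the messages published by $C$.

Condition on everything that precedes these messages in iteration $k$. Changing one record of agent $i$ changes $g_i$ by a vector $\Delta$ with $\|\Delta\|\le2c_1/m$, and changes no other $g_j$. By Lemma~\ref{lem:shift}, this has the same effect as shifting the hidden standard Gaussian variables by $u\otimes\Delta/\sigma$. By data processing, the conditional divergence of order $\alpha$ is at most
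\[
\frac{\alpha\|u\|^2\|\Delta\|^2}{2\sigma^2}\le\frac{4\alpha c_1^2}{m^2\sigma^2}=\frac{\alpha\epsilon^2}{2t}.
\]
Uniform conditional R\'enyi bounds add under adaptive composition \cite{bs,mironov}, which gives $\alpha\epsilon^2/2$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We bound the risk of our algorithm when all agents follow it, and compare it with the risk of an arbitrary protocol.

\subsection{Convex Objective Function}

\begin{theorem}\label{thm:conv}
Let $Y=y(V)$ and $L^2=c_1^2+d\sigma^2Y/n^2$. With $t=\lceil(nm\epsilon)^2/(dY)\rceil$ and $\eta=c_w/(L\sqrt t)$, the risk of Algorithm~\ref{alg:learn} is at most
\begin{equation}
3c_1c_w\frac{\sqrt{dY}}{nm\epsilon}.
\end{equation}
\end{theorem}

\begin{proof}
The masks cancel. Hence $\frac1n\sum_i\tilde g_i$ is an unbiased estimate of a subgradient of $F$ at $w^{k-1}$, with second moment at most $L^2$. For a minimizer $w^*$, convexity and the non-expansiveness of the projection give
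\begin{multline*}
2\eta\,\E[F(w^{k-1})-F(w^*)]\\
\le\E\|w^{k-1}-w^*\|^2-\E\|w^k-w^*\|^2+\eta^2L^2.
\end{multline*}
Summing over $k$ and using Jensen's inequality bounds the risk by $c_wL/\sqrt t$. Finally,
\[
\frac{L^2}t=\frac{c_1^2}t+\frac{8c_1^2dY}{(nm\epsilon)^2}\le\frac{9c_1^2dY}{(nm\epsilon)^2}.\qedhere
\]
\end{proof}

\subsection{Optimality on Every Network}

The lower bound uses the following distribution $\mathcal P(I,a)$ on datasets, where $I\subseteq V$ and $0<a\le m|I|$. Draw $\theta$ uniformly from $[-1,1]^d$. Each record of an agent in $I$ is independently \emph{active} with probability $a/(m|I|)$. Given $\theta$, the active records have independent $\pm1$ coordinates with mean vector $\theta$. All other records are $0$.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1$ and $\delta\le10^{-4}/(nm^2)$. Let $I$ consist of one agent from each of $\nu$ disjoint $q$-pockets. For the loss \eqref{eq:lin}, every $(q,\epsilon)$-private or $(q,\epsilon,\delta)$-private protocol has risk at least
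\begin{equation}
\frac{c_1c_w}{500}\min\bigg\{\frac\nu n,\ \frac{\sqrt{d\nu}}{nm\epsilon}\bigg\}.
\end{equation}
Moreover, if $a=\min\{\nu m,\sqrt{d\nu}/(10\epsilon)\}$ is at least $25$, then its expected excess loss under $\mathcal P(I,a)$ is at least $c_1c_wa/(8nm)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

Theorems~\ref{thm:alloc}--\ref{thm:lower} combine into our first main result.

\begin{corollary}\label{cor:opt}
Let $0<\epsilon\le1$ and $m\ge\sqrt{d/\nu_{q+s}}/\epsilon$. On every network, Algorithms~\ref{alg:alloc} and~\ref{alg:learn} form a $(q,\epsilon)$-private protocol whose risk, for every convex $c_1$-Lipschitz loss, is at most
\begin{equation}
1500\sqrt{2+\frac q{s+1}}\;R^*_{q+s}.
\end{equation}
It uses polynomially many arithmetic operations, subgradient evaluations and Gaussian samples.
\end{corollary}

With $s=\lfloor\beta q\rfloor$ and $0<\beta\le1$, the factor is $O(\beta^{-1/2})$. With $s=0$ it is $O(\sqrt{q+1})$, so no margin is needed for coalitions of bounded size. The margin is costly only where $\nu_q$ rises steeply, and a monotone sequence between $1$ and $n$ cannot do so often.

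\begin{corollary}\label{cor:most}
Let $n\ge2$, $0<\beta<1$, $0<\epsilon\le1$ and $m\ge\sqrt d/\epsilon$. Run the algorithm with $s=\lfloor\beta q/(2\log_2n)\rfloor$. On every network and for every integer $Q\ge1$, its risk is $O(\sqrt{\beta^{-1}\log n})\,R^*_q$ for all but at most $\beta Q$ of the thresholds $q\in[Q,2Q)$.
\end{corollary}

\begin{proof}
Let $S=\lfloor\beta Q/\log_2n\rfloor$, so that $s\le S$ in this range. The increments of $\log_2\nu_q$ are nonnegative and total at most $\log_2n$. Each is counted at most $S$ times in
\[
\sum_{q=Q}^{2Q-1}\log_2\frac{\nu_{q+S}}{\nu_q},
\]
so this sum is at most $\beta Q$. Thus $\nu_{q+s}\le2\nu_q$ with at most $\beta Q$ exceptions. For the other thresholds, $y(V)\le(4+4\beta^{-1}\log_2n)\nu_q$. Now apply Theorems~\ref{thm:conv} and~\ref{thm:lower}.
\end{proof}

\section{Hardness Without a Margin}\label{sec:hard}

We now show that no efficient protocol can dispense with the margin. It suffices to consider the \emph{majority problem}, which is the loss \eqref{eq:lin} with $d=m=c_1=c_w=\epsilon=1$. Each agent holds $z_i\in\{-1,0,1\}$, and the best model is the sign of $\sum_iz_i$.

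\subsection{Hard Networks}

A family of sets is \emph{intersecting} if any two of its members meet. Say that $G$ is \emph{$q$-cohesive} if its $q$-pockets can be divided into two intersecting families. Such a network supports the accuracy of a trusted curator, by means of secure computation.

\begin{lemma}\label{lem:mpc}
If $G$ is $q$-cohesive, then the majority problem has a $(q,1,0)$-private protocol with risk at most $12/n$.
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:mpc}.
\end{proof}

The \emph{maximum edge biclique problem} is the following. Given a bipartite graph $H$ with sides $L_H,R_H$ and an integer $k$, decide whether some $P\subseteq L_H$ and $Q\subseteq R_H$ with $|P||Q|\ge k$ have all pairs in $P\times Q$ adjacent. Peeters \cite{peeters} proved that it is NP-complete. Put $h=|L_H||R_H|$. We may assume $1\le k\le h$.

\begin{lemma}\label{lem:red}
Given $(H,k)$ and integers $\lambda\ge1$ and $s\ge0$, one can construct, in time polynomial in $h$, $\lambda$ and $s$, a connected graph $G$, a threshold $q$ and a set $I$ of $\lambda$ agents with the following properties.
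\begin{enumerate}
\item[(a)] $n\le104\lambda^2h^3(s+1)$ and $q\le26\lambda^2h^3(s+1)$.
\item[(b)] In a yes-instance there are $\lambda$ disjoint $q$-pockets, each containing one agent of $I$.
\item[(c)] In a no-instance $G$ is $(q+s)$-cohesive.
\item[(d)] In both cases $\tau_q\ge\lambda/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:red}.
\end{proof}

\subsection{Arbitrary Efficient Protocols}

An \emph{efficient protocol} is a single randomized algorithm, run by all agents, that receives $(G,q,s)$ as public input and takes total time polynomial in $n$.

\begin{theorem}\label{thm:hard}
Fix $0<\beta<1/4$ and $0<\gamma<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient protocol for the majority problem has both of these properties:
\begin{enumerate}
\item on every input it is $(q,1)$-private or $(q,1,10^{-4}/n)$-private;
\item its risk is at most $\big(n/(s+1)\big)^{1/4-\beta}R^*_{q+s}$.
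\end{enumerate}
This holds even if the second property is required only when $R^*_{q+s}\le12/n$ and $s=0$, or only when $R^*_{q+s}\le12/n$ and $s\ge n^\gamma$.
\end{theorem}

\begin{proof}
Given $(H,k)$, let $\lambda$ be the least perfect square with
\[
\lambda^{2\beta}\ge1920\,(104h^3)^{1/4}.
\]
It is polynomial in $h$, and $a=\sqrt\lambda/10$ is at least $25$. Take $s=0$ in the first case and $s=\lceil(208\lambda^2h^3)^{\gamma/(1-\gamma)}\rceil$ in the second. Construct $(G,q,I)$ by Lemma~\ref{lem:red}. In the second case $n\le208\lambda^2h^3s$, so $s\ge n^\gamma$.

Let $e$ be the expected excess loss of the supposed protocol under $\mathcal P(I,a)$. In a yes-instance, Theorem~\ref{thm:lower} gives $e\ge\sqrt\lambda/(80n)$. In a no-instance, Lemma~\ref{lem:mpc} gives $R^*_{q+s}\le12/n$, and therefore
\[
e\le\frac{12}n(104\lambda^2h^3)^{1/4-\beta}\le\frac{\sqrt\lambda}{160n}.
\]
The two bounds differ by more than $1/n$.

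The distribution $\mathcal P(I,a)$ depends only on $I$ and $a$, not on the unknown pockets. It can be sampled in polynomial time up to an exponentially small error in total variation. The excess loss of one run lies in $[0,2]$ and is easy to compute. By Hoeffding's inequality, averaging over $O(n^2)$ simulated runs decides the instance with probability at least $2/3$.
\end{proof}

Theorem~\ref{thm:hard} concerns algorithms that receive the network as input. It does not exclude small protocols designed for one network at unlimited cost.

\subsection{The Best Allocation}

The exponent $1/4$ also has a meaning that needs no complexity assumption.

\begin{theorem}\label{thm:best}
On every network,
\begin{equation}
\tau_q\le4\sqrt{1+\frac q{s+1}}\;\nu_{q+s}.
\end{equation}
Conversely, for every $s$ there are $(q+s)$-cohesive networks with $q$ arbitrarily large and $\tau_q\ge\frac1{11}\sqrt{1+q/(s+1)}$. These networks have $\nu_{q+s}\le2$.
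\end{theorem}

\begin{proof}
See Appendix~\ref{ap:best}.
\end{proof}

With an optimal allocation, the factor in Corollary~\ref{cor:opt} thus improves to $O((1+q/(s+1))^{1/4})$. No choice of allocation makes the bound of Theorem~\ref{thm:conv} better in the worst case. We do not know how to find such an allocation in polynomial time.

\section{Performance Evaluation}\label{sec:eval}

Our evaluation is analytical; we report no experiments. Table~\ref{tab:ex} lists $\nu_q$ for some common networks.

\begin{table}[t]
\caption{Pocket numbers of some networks ($n\ge3$)}\label{tab:ex}
\centering
\begin{tabular}{|l|c|}\hline
Network and threshold & $\nu_q$\\\hline
Any network, $q\ge$ maximum degree & $n$\\\hline
$(q+1)$-connected network & $\lfloor n/(n-q)\rfloor$\\\hline
Tree, $q=1$ & number of leaves\\\hline
Core with $f$ peripheral agents & $f$ or $f+1$\\\hline
\end{tabular}
\end{table}

\textbf{Full distrust.} If $q$ is at least the maximum degree, every agent is a pocket. This covers the threat model of DP-ADMM, and the risk is of order $c_1c_w\sqrt{dn}/(nm\epsilon)$.

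\textbf{Well-connected networks.} If no $q$ agents disconnect $G$, the pockets are exactly the sets of at least $n-q$ agents. Uniform weights $1/(n-q)$ are then feasible. Theorem~\ref{thm:lower} shows that they are optimal up to a constant among all protocols, even when most agents collude.

\textbf{Trees.} A $1$-pocket other than $V$ is a union of components of $G-v$ for some $v$, so it contains a leaf. Each leaf is itself a pocket.

\textbf{Core and periphery.} Take a $(q+1)$-connected core with more than $2q$ agents. Attach $f\ge1$ further agents, each to at most $q$ core members. Each peripheral agent is a pocket, and a pocket that lies inside the core contains most of the core. Uniform weights cost $n$. Weight $1$ on the periphery and total weight $2$ spread evenly over the core cost $f+2$.

\section{Related Work}\label{sec:related}

Earlier work falls into four groups.

\textbf{Private distributed convex learning.} DP-ADMM \cite{dpadmm} gave explicit utility bounds for non-smooth losses with locally perturbed messages. Optimal rates with a curator are due to Bassily et al.\ \cite{bst}. Those for mutually distrustful agents are due to Lowy and Razaviyayn \cite{lr} and Gao et al.\ \cite{gao}. These settings correspond to $\nu_q=1$ and $\nu_q=n$.

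\textbf{Privacy gains from the network.} Pairwise-cancelling Gaussian noise was analyzed by Sabater et al.\ \cite{gopa} for averaging and by Allouah et al.\ \cite{decor} for learning. Algorithm~\ref{alg:learn} and the spanning-tree argument of Lemma~\ref{lem:shift} follow this line, with unequal weights. Other work obtains privacy from the limited view of each node in a walk or gossip protocol \cite{cb,muff,kk}. These papers analyze particular mechanisms and compare them with the central and local rates.

\textbf{Trust graphs and lower bounds.} The closest work is that of Ghazi et al.\ \cite{gkmw}, in which each agent names the agents it trusts. They allocate noise by a covering linear program, prove a packing lower bound, and show that the two differ by at most $\sqrt n$ in variance. For a robust variant they prove a bi-criteria bound by trimming overlaps. We borrow the covering and packing viewpoint and the idea of trimming. In our setting the sets to be protected are determined implicitly by vertex cuts, and can be far larger than the margin. The boundary rule of Algorithm~\ref{alg:alloc} handles this, and the implicit description is what makes Theorem~\ref{thm:hard} possible. Surrounding honest agents to obtain lower bounds goes back to \cite{bno,css}, and \cite{dr} treats fully interactive local protocols. Theorem~\ref{thm:lower} combines this idea with the fingerprinting identity of \cite{dssuv,bsu}.

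\textbf{Secure computation and complexity.} Under cryptographic assumptions, agents can emulate a curator against computationally bounded adversaries \cite{odo}. Our lower bounds do not apply to that weaker notion. Lemma~\ref{lem:mpc} adapts unconditional secure computation for general adversaries \cite{hm,maurer}, with a multiplication step in the style of \cite{gmw}. Earlier hardness results in differential privacy concern, for example, synthetic data \cite{dnrrv} and exact composition \cite{mv}. Ours concerns a task that is trivial for a curator. The comparison of crossing sets in Appendix~\ref{ap:best} is a standard tool in connectivity augmentation \cite{jordan}.

\section{Conclusion}\label{sec:concl}

We have studied whether the best private accuracy that a network allows can be reached efficiently. With a proportional margin on the number of colluders it can, up to a constant, by placing noise on small vertex cuts. Without such a margin, every efficient protocol loses a polynomial factor on some networks unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open to find the exact exponent of this loss, and to extend the optimality results to agents with very few records.

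\newpage
\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

By scaling, let $c_1=c_w=1$. Let $C_1,\dots,C_\nu$ be the pockets, and let $S$ be the sum of all records. The excess loss of $\hat w$ is
\begin{equation}\label{eq:excess}
\frac{\|S\|-\ip{\hat w}S}{nm\sqrt d}.
\end{equation}
It suffices to prove the last assertion of the theorem, together with a risk of at least $a/(50nm)$ when $a<25$.

\emph{The case $a<25$.} Set one record of an agent in $I$ to $\pm(1,\dots,1)$, and all other records to $0$. The two laws of $\hat w$ have total variation distance at most $1/2$. For $(q,\epsilon)$-privacy this follows from Pinsker's inequality. For $(q,\epsilon,\delta)$-privacy the distance is at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)<1/2$. So the two means of $\ip{\hat w}{(1,\dots,1)}/\sqrt d\in[-1,1]$ differ by at most $1$. By \eqref{eq:excess}, the average of the two expected excess losses is at least $1/(2nm)\ge a/(50nm)$.

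From now on let $a\ge25$, put $p=a/(\nu m)$, and draw the data from $\mathcal P(I,a)$. For a record $z_r$, let $\zeta_r=z_r-\theta$ if it is active and $\zeta_r=0$ otherwise. Let $\zeta^{(j)}$ be the sum of the $\zeta_r$ over the agent of $I$ in $C_j$, and let $\zeta=\sum_j\zeta^{(j)}$. For a random vector $X$, write $\|X\|_2=(\E\|X\|^2)^{1/2}$.

Let $\Pi_j$ consist of all published messages and all messages between $C_j$ and its complement. It is a function of the view of $N(C_j)$, so it is private with respect to the records in $C_j$. Define
\[
\psi_j=\E\big[\zeta^{(j)}\,\big|\,\theta,\Pi_j\big].
\]

\emph{Step 1: The $\psi_j$ are orthogonal.} Let $\omega_j$ denote the data and tapes in $C_j$, and $\bar\omega_j$ those outside $C_j$. They are independent given $\theta$. Each message in $\Pi_j$ is a function of the earlier messages in $\Pi_j$ and of only one of $\omega_j,\bar\omega_j$. Conditioning on such a message preserves independence. By induction, $\omega_j$ and $\bar\omega_j$ are independent given $(\theta,\Pi_j)$, and so
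\begin{equation}\label{eq:rect}
\psi_j=\E\big[\zeta^{(j)}\,\big|\,\theta,\Pi_j,\bar\omega_j\big].
\end{equation}
Let $l\ne j$. The pair $(\Pi_j,\bar\omega_j)$ determines the view of every agent outside $C_j$. As $C_l$ is disjoint from $C_j$, it determines $\Pi_l$. Also, $\zeta^{(j)}$ is a function of $(\theta,\bar\omega_l)$. Applying \eqref{eq:rect} first for $j$ and then for $l$ gives
\[
\E\ip{\psi_j}{\psi_l}=\E\ip{\zeta^{(j)}}{\psi_l}=\E\ip{\zeta^{(j)}}{\zeta^{(l)}}=0.
\]
The last equality holds because $\zeta^{(j)}$ and $\zeta^{(l)}$ are independent and centered given $\theta$.

\emph{Step 2: The $\psi_j$ are small.} Fix $\theta\in(-1,1)^d$ and a record $r$ of the agent of $I$ in $C_j$. Let $P_z$ be the law of $\Pi_j$ given $z_r=z$, let $\bar P$ be its law when $z_r$ is random too, and let $L_z=dP_z/d\bar P$. By Bayes' rule,
\[
T:=\E[\zeta_r\mid\theta,\Pi_j]=p\,\E_z\big[(z-\theta)(L_z-1)\big],
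\]
where $z$ is distributed as an active record. The coordinates of $z-\theta$ are orthogonal and have second moments at most $1$. Bessel's inequality therefore gives, for every real function $f$,
\begin{equation}\label{eq:bessel}
\big\|\E_z[(z-\theta)f(z)]\big\|^2\le\E_zf(z)^2.
\end{equation}

Under $(q,\epsilon)$-privacy, the bound on $D_2$ and the joint convexity of the $\chi^2$ divergence give $\E_{\bar P}(L_z-1)^2\le e^{\epsilon^2}-1\le4\epsilon^2$. Hence $\|T\|_2\le2\epsilon p$.

Under $(q,\epsilon,\delta)$-privacy, $P_z$ and $\bar P$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Let $L'_z$ be $L_z$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $|L'_z-1|\le2\epsilon$ and $\E_{\bar P}|L_z-L'_z|\le2\delta$. Write $T=T'+T''$, where $T'$ is defined like $T$ with $L'_z$ in place of $L_z$. We have $\|T'\|\le2\epsilon p$ by \eqref{eq:bessel}. We also have $\E\|T''\|\le4\sqrt d\,\delta$ and $\|T\|\le2\sqrt d$. Thus
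\[
\|T\|_2^2=\E\ip T{T'}+\E\ip T{T''}\le2\epsilon p\,\|T\|_2+8d\delta.
\]

In both cases $\|T\|_2\le2\epsilon p+\sqrt{8d\delta}$, uniformly in $\theta$. By the triangle inequality over the $m$ records, $\|\psi_j\|_2\le m(2\epsilon p+\sqrt{8d\delta})$. The output $\hat w$ is a function of each $\Pi_j$ and has norm at most $1$. With Step 1, we obtain
\begin{equation}\label{eq:corr}
\Gamma:=\E\ip{\hat w}\zeta=\E\Big\langle\hat w,\sum_j\psi_j\Big\rangle\le\Big(\sum_j\|\psi_j\|_2^2\Big)^{1/2}\le\frac{2\epsilon a}{\sqrt\nu}+m\sqrt{8\nu d\delta}\le(0.2+0.03)\sqrt d\le\frac{\sqrt d}4.
\end{equation}

\emph{Step 3: Accuracy requires correlation.} Condition on the set of active records, which is independent of $\theta$. The function $g_k(\theta)=\E[\hat w_k\mid\theta]$ is a polynomial. Differentiating the likelihood shows that $\E[\hat w_k\zeta_k\mid\theta]=(1-\theta_k^2)\,\partial_kg_k(\theta)$, where $k$ indexes coordinates. Integrating by parts in $\theta_k$ and summing over $k$ gives $\Gamma=2\,\E\ip{\hat w}\theta$.

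Let $J$ be the number of active records. It has mean $a$ and variance at most $a$, and $S=\zeta+J\theta$. By \eqref{eq:corr},
\[
\E\ip{\hat w}S=\Gamma+\frac a2\Gamma+\E\big[(J-a)\ip{\hat w}\theta\big]\le\Big(\frac14+\frac a8+\sqrt a\Big)\sqrt d.
\]
By Jensen's inequality, $\E\|S\|\ge a\,\E\|\theta\|\ge a\,\E\|\theta\|_1/\sqrt d=a\sqrt d/2$. The expectation of \eqref{eq:excess} is therefore at least
\[
\frac1{nm}\Big(\frac{3a}8-\frac14-\sqrt a\Big)\ge\frac a{8nm},
\]
where we used $a\ge25$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mpc}}\label{ap:mpc}

Fix a prime $M>4n$ and work in $\mathbb F_M$. We identify each element with its representative of least absolute value. The law proportional to $(2/3)^{|x|}$ has mean absolute value at most $12/5$, and its masses at adjacent residues have ratio at most $3/2<\sqrt e$. So for large $J$ there is a map $\phi:\mathbb F_M^J\to\mathbb F_M$ whose value $\xi$ at a uniform input satisfies
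\begin{equation}\label{eq:noise}
\E|\xi|\le3,\qquad\Pr[\xi=x]\le\sqrt e\,\Pr[\xi=x\pm1]\quad\text{for all }x.
\end{equation}
Like every function on $\mathbb F_M^J$, the map $\phi$ is a polynomial.

\emph{Step 1: Hidden noise for one family.} Let $\mathcal F$ be a nonempty intersecting family of connected sets. We construct shares $(x_C)_{C\in\mathcal F}$, with $x_C$ known to the members of $C$, whose sum $\xi$ satisfies \eqref{eq:noise}. For each $C\in\mathcal F$, the value $\xi$ will be independent of the view of $V\setminus C$ together with all shares other than $x_C$.

To \emph{flood} a value in $C$ means to send it privately along a spanning tree of $C$. First, a leader of each $C$ draws a uniform share of each of the $J$ inputs and floods it in $C$. The sets then evaluate $\phi$ gate by gate. A constant is assigned as the share of one fixed set, and sums are computed share by share. To multiply shared values $\sum_Cu_C$ and $\sum_Cv_C$, do the following for each ordered pair of distinct sets $C,C'$. An agent in $C\cap C'$ draws a uniform $r$, floods $r$ in $C$, and floods $u_Cv_{C'}-r$ in $C'$. The new share of $C$ is $u_Cv_C$ plus all values just flooded in $C$. These shares sum to the product.

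Fix $C$, and list in order all values flooded in sets other than $C$. The list determines all shares of those sets and the view of $V\setminus C$. Given the input shares of $C$ and the earlier entries, each entry is either uniform or a fixed function of the earlier entries. Indeed, an entry that involves a share of $C$ is masked by a fresh $r$ that is drawn and flooded only in $C$. So the list is independent of the input shares of $C$. Those shares are uniform, so the $J$ inputs are uniform and independent of the list. Hence $\xi$ has the required law and is independent of the list.

\emph{Step 2: The protocol.} Divide the connected $q$-pockets into at most two nonempty intersecting families. Run Step 1 independently for each, obtaining shared noises $\xi_1$ and $\xi_2$. If there is only one family, put $\xi_2=0$. Each edge carries a uniform mask, which one endpoint adds and the other subtracts. Each agent publishes, modulo $M$, the sum of its record, its signed masks, and the shares $x_C$ of the sets that it leads. The published values add up to $S+\xi_1+\xi_2$, where $S=\sum_iz_i$. The output is the sign of this residue, with $0$ mapped to $+1$.

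\emph{Step 3: Privacy.} Let $|A|\le q$ and $i\notin A$. The component $C$ of $i$ in $G-A$ is a connected pocket, say in the first family. Condition on the list of Step 1 for $C$, on the whole run for the other family, and on the masks of edges not inside $C$. This fixes the view of $A$ apart from the values published by $C$. Since $C$ is connected, those values are uniform subject to their sum. The sum is $\sum_{j\in C}z_j+\xi_1$ plus a fixed quantity, and $\xi_1$ still satisfies \eqref{eq:noise}. Changing $z_i$ shifts the sum by at most $2$, which changes each probability by a factor of at most $e$.

\emph{Step 4: Risk.} If $|\xi_1|+|\xi_2|<|S|$, there is no wrap-around and the sign is correct. Otherwise the excess loss is at most $2|S|/n\le2(|\xi_1|+|\xi_2|)/n$. Its expectation is at most $12/n$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:red}}\label{ap:red}

\emph{Step 1: A symmetric problem.} Call the $h$ elements of $L_H\times R_H$ \emph{labels}. Two labels $(x,y)$ and $(x',y')$, possibly equal, are \emph{compatible} if $xy'$ and $x'y$ are edges of $H$. Otherwise they \emph{conflict}.

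In a yes-instance, choose $k$ labels in $P\times Q$. Any two of them, equal or not, are compatible. Conversely, suppose that $A$ and $B$ are sets of at least $k$ labels, and that every label in $A$ is compatible with every label in $B$. Write $A_L,A_R,B_L,B_R$ for their projections. Then $A_L\times B_R$ and $B_L\times A_R$ are bicliques, and
\[
|A_L||B_R|\cdot|B_L||A_R|\ge|A||B|\ge k^2.
\]
One of the two bicliques has at least $k$ edges. Hence, in a no-instance, for any two sets of at least $k$ labels, some label of the first conflicts with some label of the second.

\emph{Step 2: The base graph $G_0$.} There are $\lambda$ \emph{teams}, and the vertices are of five kinds.
\begin{itemize}
\item Each team has one \emph{row} for each label.
\item Each team has $k-1$ \emph{gates}, adjacent to all rows of that team.
\item \emph{Points} come in disjoint \emph{cells} of size $8h$. Each team has an \emph{anchor cell}, attached to all of its rows. For every two rows of different teams whose labels conflict, there is a cell attached to those two rows.
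\item Each point has its own \emph{check}, adjacent to that point and to the rows attached to its cell.
\item Let $U$ be the set of rows and points, and put $q_0=|U|-1$. There is a further set $Z$ of $2q_0+1$ vertices.
\end{itemize}
In addition, $U$ is a clique, $Z$ is a clique, and every gate and check is adjacent to all of $Z$. There are no other edges. The graph is connected. Moreover, $|U|\le\lambda h+8h(\lambda+\lambda^2h^2/2)\le13\lambda^2h^3$, and $G_0$ has at most $4|U|$ vertices.

For a set $A$ of rows, let $A_j$ be its part in team $j$. Let $X(A)$ be the set of points in cells attached to a row of $A$, and put
\[
\Delta(A)=\sum_{j:\,A_j\ne\emptyset}\big(|A_j|-k+1\big).
\]
Let $C_0\subseteq U$ be nonempty, with rows $A$ and points $D$. Its outside neighbors are the rest of $U$, the gates of the teams that meet $A$, and the checks of $X(A)\cup D$. Counting them gives
\begin{equation}\label{eq:count}
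|N(C_0)|=q_0+1+|X(A)\setminus D|-\Delta(A).
\end{equation}

\emph{Step 3: The network $G$.} Let $b=2s+1$. Replace each vertex of $G_0$ by a clique of $b$ agents, called its \emph{class}, and join the classes of adjacent vertices completely. Put $q=bq_0$. For each team, put into $I$ one agent from the class of one point of its anchor cell. Part (a) follows from $n\le4b|U|$, $q\le b|U|$ and $b\le2(s+1)$. The union of the classes of a $q_0$-pocket of $G_0$ is a $q$-pocket of $G$.

\emph{Step 4: Parts (b) and (d).} If $A_j$ is a set of at least $k$ rows of team $j$, then $A_j\cup X(A_j)$ is a $q_0$-pocket by \eqref{eq:count}. It contains the anchor cell of team $j$.

In a yes-instance, use the same $k$ mutually compatible labels in every team. No cell is attached to chosen rows of two different teams, so these $\lambda$ pockets are disjoint. This proves (b).

In any instance, we may instead use all rows of each team. Every vertex lies in at most two of the resulting $\lambda$ pockets. So every $q$-allocation has $2y(V)\ge\lambda$, which proves (d).

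\emph{Step 5: Part (c).} Consider a no-instance. The first family consists of the $(q+s)$-pockets $C$ that meet a class outside $U$. For such a pocket, $N[C]$ contains all $b(2q_0+1)=2(q+s)+1$ agents in the classes of $Z$. So $C$ contains more than half of these agents, and the family is intersecting.

The second family consists of the other $(q+s)$-pockets. Let $C$ be one of them. Let $C_0\subseteq U$ be the set of vertices whose classes meet $C$, with rows $A$ and points $D$. Say that $C$ \emph{holds} a point if it contains at least $s+1$ agents of its class, and let $D_1\subseteq D$ be the set of held points.

The set $N(C)$ contains every class in $N(C_0)$. It also contains more than $b/2$ agents of each class in $D\setminus D_1$. Hence
\[
b\Big(|N(C_0)|+\tfrac12|D\setminus D_1|\Big)\le|N(C)|\le bq_0+s<b(q_0+1).
\]
By \eqref{eq:count}, $|X(A)\setminus D|+\frac12|D\setminus D_1|<\Delta(A)$. It follows that $|X(A)\setminus D_1|<2\Delta(A)$.

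Let $\mathcal J=\{j:|A_j|\ge k\}$. Then $0<\Delta(A)\le h|\mathcal J|$. Each cell is attached to rows of at most two teams, so
\[
\sum_{j\in\mathcal J}|X(A_j)\setminus D_1|\le2\,|X(A)\setminus D_1|<4h|\mathcal J|.
\]
Consequently there is a team $j$ such that $|A_j|\ge k$ and $C$ holds more than half of the $8h$ points of every cell attached to $A_j$.

Let $C'$ be another pocket of the second family, with corresponding team $j'$ and rows $A'_{j'}$. Some cell is attached to both $A_j$ and $A'_{j'}$. If $j=j'$, it is the anchor cell. If $j\ne j'$, it is the cell of a conflicting pair, which exists by Step 1. Each pocket holds more than half of this cell, so both hold a common point. Each contains at least $s+1$ of the $2s+1$ agents in the class of that point, so $C\cap C'\ne\emptyset$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:best}}\label{ap:best}

We first show that minimal pockets cannot meet only slightly.

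\begin{lemma}\label{lem:cross}
Let $B$ and $C$ be minimal $\bar q$-pockets with $B\cap C\ne\emptyset$ and $|C|\le|B|$. Then $|B\cap N[C]|\ge|C|$.
\end{lemma}

\begin{proof}
This is clear if $B\subseteq N[C]$. Otherwise $B_0=B\setminus N[C]$ is a nonempty proper subset of $B$, so $|N(B_0)|>\bar q\ge|N(B)|$. No vertex of $B_0$ has a neighbor in $C$. Hence $N(B_0)\subseteq(B\cap N(C))\cup(N(B)\setminus C)$, which yields
\[
|B\cap N(C)|>|C\cap N(B)|.
\]
If $C\not\subseteq N[B]$, the same argument with the roles exchanged gives the opposite strict inequality. So $C\subseteq N[B]$, and
\[
|B\cap N[C]|=|B\cap C|+|B\cap N(C)|>|B\cap C|+|C\cap N(B)|=|C|.\qedhere
\]
\end{proof}

\emph{Upper bound.} Let $r=\sqrt{(\bar q+1)/(s+1)}=\sqrt{1+q/(s+1)}$ and $\kappa=r(s+1)=(\bar q+1)/r$. Scan the minimal $\bar q$-pockets in order of nondecreasing size, and keep each one that is disjoint from those already kept. Start with weight $1$ on every agent of degree at most $\bar q$, and weight $0$ elsewhere. For each kept $C$, add weight as follows:
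\begin{itemize}
\item if $|C|\le\kappa$, add $1/(s+1)$ to each agent of $C$;
\item if $\kappa<|C|\le2\bar q$, add $1/\kappa$ to each agent of $N[C]$;
\item otherwise, add $2/|C|$ to each agent of $C$.
\end{itemize}
The three cases add at most $r$, $3r$ and $2$, respectively. The total weight is at most $(1+3r)\nu_{\bar q}\le4r\nu_{\bar q}$.

Let $K$ be the union of the kept pockets of the first kind, and let $B$ be a $q$-pocket. If $|B\cap K|\ge s+1$, then $y(B)\ge1$. If $B\subseteq K$ and $|B|\le s$, then the members of $B$ have degree at most $\bar q$, and again $y(B)\ge1$.

In the remaining case $B\setminus K$ is a $\bar q$-pocket, and it contains a minimal one, $B'$. By the order of the scan, $B'$ meets a kept $C$ with $|C|\le|B'|$. As $B'$ avoids $K$, we have $|C|>\kappa$. Lemma~\ref{lem:cross} gives $|B'\cap N[C]|\ge|C|$. If $|C|\le2\bar q$, then $y(B')\ge|C|/\kappa>1$. If $|C|>2\bar q$, then $|B'\cap C|\ge|C|-\bar q>|C|/2$, so $y(B')>1$. Thus $y$ is a $q$-allocation.

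\emph{Lower bound.} Apply Lemma~\ref{lem:red} with $k=1$ to the graph $H$ that has one vertex on each side and no edge. This is a no-instance with $h=1$, so $G$ is $(q+s)$-cohesive and $\nu_{q+s}\le2$. By part (a), $1+q/(s+1)\le27\lambda^2$. By part (d),
\[
\tau_q\ge\frac\lambda2\ge\frac1{11}\sqrt{1+\frac q{s+1}}.
\]
Finally, $q\to\infty$ as $\lambda\to\infty$. \hfill$\square$

\end{document}
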